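# Kronecker-preconditioned training of multiphysics physics-informed neural networks is coupling-robust exactly for separable couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimizer SOAP often keeps physics-informed neural networks (PINNs) accurate as the coupling strength $\gamma$ of a multiphysics system grows. The existing explanation assumes that SOAP inverts the Gauss–Newton (GN) matrix of each layer. We drop this assumption and determine for which couplings the conclusion is true. We consider SOAP computed from exact GN statistics and uniformly stable linear systems $\mathcal A_0+\gamma G(\partial)$. Call the coupling *separable* if, network by network, it factors into field combinations times scalar differential operators. For separable couplings, the condition number of SOAP relative to a GN solve on the output layers is bounded in $\gamma$, at every depth, width and parameter value. For every other coupling SOAP locks: this number is $\Theta(\gamma^2)$ on every nondegenerate network that represents a certain null field, in almost all linear coordinates on the layers. For one hidden layer and homogeneous $G$, we also prove a dichotomy for the nonlinear training iteration in the standard coordinates. Near almost every realizable solution, SOAP either converges linearly with a rate and a basin independent of $\gamma$, or needs $\Theta(\gamma^2)$ steps. On a fast reversible reaction, SOAP takes $O(1)$ steps, Shampoo $\Omega(\gamma)$ and diagonal preconditioners $\Omega(\gamma^2)$. On nearly incompressible elasticity, all three take $\Omega(\gamma^2)$.

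## 1 Introduction

PINNs solve differential equations by minimizing residuals over a neural network [2], and their accuracy is often limited by the conditioning of this minimization [3, 4]. GN methods address the conditioning directly [5, 6], but they are expensive. Kronecker-factored methods [7, 8, 9] are much cheaper, and SOAP [8] has been especially successful on PINNs [10].

Park, Kim and Hong [1] found that SOAP's accuracy is nearly independent of the coupling strength on several multiphysics systems. They proved that the kernel of block-diagonal GN has bounded spectral radius, and that diagonal preconditioners are slow under one-way coupling. They leave two questions open. First, their bound reaches SOAP only through an unverified assumption that SOAP acts as layer-wise GN. Second, a bound on the largest eigenvalue gives stability, and does not give a rate of convergence.

Other analyses of Kronecker methods do not settle these questions. Shampoo's factors approximate the best Kronecker factorization in the Frobenius norm [11], and idealized SOAP equals Shampoo when the curvature is a Kronecker product [12]. Condition-number-free rates are known for Kronecker preconditioning in linear representation learning [13]. For a given matrix, the nearest and the best Kronecker preconditioner are compared in [14]. None of these results relates the rate of SOAP to the equation being solved.

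Numerical analysis suggests that the equation should matter. Some stiff constraints cause *locking* in finite elements [15], and a similar failure has been observed in PINNs for nearly incompressible materials [16, 17]. In this study, we identify the constraints that make SOAP lock.

**Contributions.** (1) We show that SOAP replaces the coupling operator $\mathcal G$ by an explicit operator $\widehat{\mathcal G}$, its separable hull (Propositions 1 and 3). (2) We deduce that SOAP is coupling-robust on all networks if and only if the coupling is separable (Theorems 1 and 2). The criterion covers single and segregated networks and can be checked by hand. (3) We prove a dichotomy for the nonlinear training iteration of shallow tanh networks, with all weights trained and the eigenbases recomputed at each step (Theorem 3). (4) We separate SOAP from both Shampoo and diagonal methods in iteration complexity (Corollary 2).

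## 2 Background

### 2.1 Multiphysics PINNs

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain carrying $N$ unknown fields. The loss of an approximation $\hat u$ is $\frac12\|r\|^2$, where
$$
r=\mathcal A_\gamma\hat u-f,\qquad \mathcal A_\gamma=\mathcal A_0+\gamma\mathcal G,\qquad \gamma\ge1 .
$$
The residual lies in a product $Y$ of copies of $L^2(\Omega)$ and $L^2(\partial\Omega)$, and fixed loss weights are absorbed into the operators. The operator $\mathcal A_0:H^s(\Omega)^N\to Y$ is any bounded linear map. It may have variable coefficients, and it includes the boundary conditions. The coupling $\mathcal G=G(\partial)$ acts in the interior equations, with a real polynomial symbol $G(\xi)=\sum_{|\alpha|\le q}G_\alpha\xi^\alpha$.

**Assumption 1 (Uniform stability).** There is $C_0$ such that $\|w\|_{L^2}\le C_0\|\mathcal A_\gamma w\|$ for all smooth $w$ and all $\gamma\ge1$.

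The fields are divided among $S$ networks with disjoint parameters. The single-network architecture has $S=1$, and the segregated architecture has $S=N$. Each network is a multilayer perceptron with an analytic activation, a linear output layer and a fixed input map analytic near $\overline\Omega$. Biases are absorbed by appending a constant $1$ to each layer's input.

A choice of *layer coordinates* writes each weight matrix as $W=U\widetilde WV^\top$, where $U,V$ are fixed and invertible and $\widetilde W$ is trained. This changes neither the represented functions nor the GN kernel. The standard coordinates are $U=I$, $V=I$.

### 2.2 SOAP Optimizer

Let $\Phi$ be the derivative of $\hat u$ with respect to the parameters $\theta\in\mathbb R^p$, and let $J=\mathcal A_\gamma\Phi$. The Kronecker factors of a layer are the partial traces of its GN matrix [11]:
$$
a^\top La=\sum_j\|J(ae_j^\top)\|^2,\qquad v^\top Rv=\sum_i\|J(e_iv^\top)\|^2 .
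$$
Choose any orthonormal eigenbases $\{a_i\}$ of $L$ and $\{v_j\}$ of $R$, with eigenvalues $\lambda_i$ and $\mu_j$. The matrices $a_iv_j^\top$ of all layers form an orthonormal basis $\{B_\nu\}$ of $\mathbb R^p$, the *SOAP basis*. Put $D_\nu=\|JB_\nu\|^2$.

A step $X\in\mathbb R^p$ is *admissible* in an orthonormal basis $\{B_\nu\}$ if
$$
X=-\sum_\nu\eta_\nu\langle JB_\nu,r\rangle B_\nu,\qquad \eta_\nu\ge0,\qquad K_\eta:=\sum_\nu\eta_\nu(JB_\nu)(JB_\nu)^*\preceq I. \tag{1}
$$
The last condition limits the step size. Subject to it, the $\eta_\nu$ may come from any second-moment estimates and may change at every step.

By *SOAP* we mean (1) in the SOAP basis with $\eta_\nu=1/(pD_\nu)$, omitting terms with $D_\nu=0$. This is the settled-phase model of Adam used in [1, 10], run in Shampoo's eigenbasis. Rescaling by the exact diagonal in a Kronecker eigenbasis goes back to EKFAC [18]. The kernel of SOAP is $K/p$, where
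$$
K=\sum_{D_\nu>0}D_\nu^{-1}(JB_\nu)(JB_\nu)^* .
$$
Since $1\le\lambda_{\max}(K)\le p$, the step is admissible and lies within a factor $2p$ of the stability limit. No Kronecker structure is assumed of the GN matrix.

## 3 Model Systems

Let $u_{[k]}$ denote the fields of network $k$, and $G_{[k]}$ the corresponding columns of $G$. Let
$$
E_k=\{a: G_{[k]}(\xi)a=0\text{ for all }\xi\}
$$
be the field combinations that the coupling ignores, and let $Q_k$ be the orthogonal projector onto $E_k^\perp$.

**Definition (Separable coupling).** The *separable hull* of $\mathcal G$ is
$$
\widehat{\mathcal G}u=\big(g(\partial)\,Q_ku_{[k]}\big)_{k,g},
$$
where $k=1,\dots,S$ and $g$ ranges over the entries of $G_{[k]}$. The coupling is *separable* if $\widehat{\mathcal G}=P(\partial)\mathcal G$ for some polynomial matrix $P$. A *locking mode* is a field $u$ with $\mathcal Gu=0$ and $\widehat{\mathcal G}u\ne0$.

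Each component of $\mathcal Gu$ is a linear combination of components of $\widehat{\mathcal G}u$. Separability therefore means that the rows of $G$ generate the polynomial module $\bigoplus_k I_k\otimes E_k^\perp$, where $I_k$ is the ideal generated by the entries of $G_{[k]}$.

**Table 1.** Separability of common couplings. The first three occur in the benchmarks of [1], with the Poisson equation divided by the squared Debye length.

| Coupling | $\mathcal Gu$ | Segregated | Single network | Locking mode |
|---|---|---|---|---|
| Thermal stress | $\nabla T$ | yes | yes | |
| Fast forward reactions | $(-c_A,\ c_A-c_B,\ c_B)$ | yes | yes | |
| Space charge | $c_+-c_-$ | no | yes | $c_+=c_-=1$ |
| Convection | $(b\cdot\nabla)u$ | yes | yes | |
| Incompressibility, $d=2$ | $\nabla\operatorname{div}u$ | no | no | $(x_1^2,-2x_1x_2)$ |
| Irrotationality | $\operatorname{curl}u$ | no | no | $\nabla(x_1x_2)$ |

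Assumption 1 holds on both sides of this division. For $-\Delta+\gamma G$ with a matrix $G$ satisfying $G+G^\top\succeq0$ and the Robin residual $\partial_nw+w$, the energy identity gives $\|w\|_{H^1}\le C\|\mathcal A_\gamma w\|$. For $-\Delta-\gamma\nabla\operatorname{div}$ on a convex polygon with a Dirichlet residual, it follows by duality from the uniform estimate of [19],
$$
\|z\|_{H^2}+\gamma\|\operatorname{div}z\|_{H^1}\le C\|\Delta z+\gamma\nabla\operatorname{div}z\|_{L^2},\qquad z\in H^2\cap H^1_0 .
$$

## 4 Theoretical Analysis

### 4.1 Setup and Notation

Positive constants $c,C$ never depend on $\gamma$ or on the iteration count $t$. They may depend on the equation and, unless stated otherwise, on the network. We write $|\cdot|$ for Euclidean and Frobenius norms.

For a layer with input $h(x)$, the chain rule gives
$$
\Phi(av^\top)=\phi_a\psi_v,\qquad \psi_v=v\cdot h .
$$
Here $\phi_a(x)$ is the derivative of the output with respect to the layer's pre-activation in the direction $a$. We call $\psi_v$ a *forward feature* and $\phi_a$ a *backward feature*. In an output layer, $\phi_a=a$.

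Let $\mathcal F$ be the space of fields obtained by varying only the output layers, and let $\Pi_\gamma$ be the orthogonal projector onto $\mathcal A_\gamma\mathcal F$. A joint GN step on the output layers lowers $\|r\|^2$ by $\|\Pi_\gamma r\|^2$. We compare SOAP with this step through the *relative condition number*
$$
\kappa(\gamma)=\min\{\kappa:\ \Pi_\gamma\preceq\kappa K/p\}.
$$
In the linearized dynamics, where $\Phi$ is frozen, each SOAP step achieves at least a fraction $1/\kappa(\gamma)$ of the GN decrease. We call SOAP *coupling-robust* on a network if $\sup_\gamma\kappa(\gamma)<\infty$.

The analysis uses the seminorm $\|X\|_D^2=\sum_\nu D_\nu\langle X,B_\nu\rangle^2$.

**Lemma 1 (The SOAP seminorm).**

(a) A vector $y\in Y$ satisfies $\langle y,r\rangle^2\le b^2\langle r,Kr\rangle$ for all $r$ if and only if $y=JX$ for some $X$ with $\|X\|_D\le b$. In that case $y=K^{1/2}y'$ with $\|y'\|\le b$.

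(b) A direction $W$ within one layer satisfies $\|W\|_D^2\le\min\{\operatorname{tr}(W^\top LW),\operatorname{tr}(WRW^\top)\}$.

(c) An admissible step satisfies $\eta_\nu D_\nu\le1$. With $\varepsilon=\langle r,K_\eta r\rangle$, it also satisfies
$$
\|X\|_D^2\le\varepsilon,\qquad \|JX\|^2\le\varepsilon,\qquad \|r+JX\|^2\le\|r\|^2-\varepsilon .
$$

*Proof.* (a) Write $K=TT^*$, where $T$ has columns $D_\nu^{-1/2}JB_\nu$. Both conditions say that $y=Tx$ for some $|x|\le b$. The last claim follows from the polar decomposition of $T$.

(b) Within a layer, $\sum_jD_{ij}=\lambda_i$ and $\sum_iD_{ij}=\mu_j$. Hence $D_{ij}\le\min\{\lambda_i,\mu_j\}$, the row and column bound that also underlies SM3 [20]. Multiply by $(a_i^\top Wv_j)^2$ and sum.

(c) Each summand of $K_\eta$ is at most $I$, so $\eta_\nu D_\nu\le1$. This gives the first inequality. The others follow from $JX=-K_\eta r$ and $K_\eta^2\preceq K_\eta$. ∎

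### 4.2 SOAP Resolves Separable Couplings

By Lemma 1(b), a direction is cheap for SOAP as soon as one of the two factors is insensitive to the coupling.

**Proposition 1 (Upper bound by the hull).** Let $W$ be a direction in the output layers, let $h$ collect their inputs, and put $w=\Phi W$. In the standard coordinates,
$$
\|W\|_D\le C\big(\|h\|_{H^s}|W|+\gamma\|\widehat{\mathcal G}w\|\big), \tag{2}
$$
where $C$ depends only on $\|\mathcal A_0\|$ and $N$. In other coordinates, $C$ is multiplied by at most the largest condition number of the matrices $U,V$.

*Proof.* It suffices to treat one network $k$. Split $W=(I-Q_k)W+Q_kW$. Each column $a$ of the first part lies in $E_k$, so
$$
a^\top La=\sum_j\|\mathcal A_0(ah_j)\|^2\le C\|h\|_{H^s}^2|a|^2 .
$$
For each row $v$ of the second part, $\psi_v$ is a component of $Q_kw_{[k]}$, and
$$
v^\top Rv=\sum_i\|\mathcal A_\gamma(e_i\psi_v)\|^2\le C\|h\|_{H^s}^2|v|^2+2\gamma^2\sum_g\|g(\partial)\psi_v\|^2 ,
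$$
where $g$ ranges over the entries of $G_{[k]}$. Apply Lemma 1(b) with $L$ to the first part and with $R$ to the second. A change of coordinates multiplies the two traces in Lemma 1(b) by at most $\operatorname{cond}(V)^2$ and $\operatorname{cond}(U)^2$, respectively. ∎

**Theorem 1 (Robustness).** Let the coupling be separable. Fix any networks, parameter value and layer coordinates.

(i) For every direction $W$ in the output layers, with $w=\Phi W$, the linearized SOAP iteration satisfies
$$
\|r_t\|\le\|r_0+\mathcal A_\gamma w\|+C\sqrt{p/t}\,\Big(\|h\|_{H^s}|W|+\|\gamma\mathcal Gw\|_{H^{\deg P}}\Big). \tag{3}
$$
In the standard coordinates, $C$ does not depend on the depth, the width or the parameters.

(ii) Under Assumption 1, $\sup_{\gamma\ge1}\kappa(\gamma)<\infty$.

*Proof.* (i) By Lemma 1(a), $JW=K^{1/2}y'$ with $\|y'\|\le\|W\|_D$. Therefore
$$
r_t=(I-K/p)^t(r_0+JW)-(I-K/p)^tK^{1/2}y' .
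$$
Use $x(1-x)^{2t}\le1/(2t)$ on $[0,1]$, followed by (2) and $\widehat{\mathcal G}=P(\partial)\mathcal G$.

(ii) Given $w\in\mathcal F$, take the output direction $W$ of least norm with $\Phi W=w$. Then $|W|\le C\|w\|_{L^2}\le C\|\mathcal A_\gamma w\|$. The space $\mathcal G\mathcal F$ is finite-dimensional, so
$$
\gamma\|\widehat{\mathcal G}w\|\le C\gamma\|\mathcal Gw\|\le C\big(\|\mathcal A_\gamma w\|+\|\mathcal A_0w\|\big)\le C\|\mathcal A_\gamma w\| .
$$
By (2), $\|W\|_D\le C\|\mathcal A_\gamma w\|$. Lemma 1(a) now gives $\Pi_\gamma\preceq CK$. ∎

**Remark 1.** Since $\gamma\mathcal Gw=\mathcal A_\gamma w-\mathcal A_0w$, the last norm in (3) is bounded whenever the correction $w$ and the residual it removes are smooth uniformly in $\gamma$. Part (i) does not use Assumption 1.

For couplings without derivatives, the first layer gives a bound with no dependence on the network at all. It allows variable coefficients, as produced by linearizing a nonlinear reaction term.

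**Proposition 2 (A network-independent bound).** Let $S=1$, let the input be $(1,x)$, and use the standard coordinates. Let $\mathcal G$ be multiplication by a bounded matrix $G(x)$. Suppose that $\|\mathcal A_0(x_iw)-x_i\mathcal A_0w\|\le C_1\|\mathcal A_\gamma w\|$ for all $i$, $w$ and $\gamma$. Let $\Pi'_\gamma$ be the orthogonal projector onto the image under $\mathcal A_\gamma$ of the first layer's backward features. Then
$$
\Pi'_\gamma\preceq\Big(1+d\big(C_1+\sup_\Omega|x|\big)^2\Big)K .
$$

*Proof.* Let $X$ move the first-layer bias by $a$, so that $\Phi X=\phi_a$. By Lemma 1(b),
$$
\|X\|_D^2\le a^\top La=\|\mathcal A_\gamma\phi_a\|^2+\sum_i\|\mathcal A_\gamma(x_i\phi_a)\|^2 .
$$
Since $\mathcal G$ commutes with $x_i$, we have $\|\mathcal A_\gamma(x_i\phi_a)\|\le(C_1+\sup|x|)\|\mathcal A_\gamma\phi_a\|$. Apply Lemma 1(a). ∎

The hypothesis holds for the Robin problem of Section 3, by its $H^1$ estimate.

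### 4.3 Why SOAP Does Not Resolve Other Couplings

The converse has an algebraic part and a geometric part. The algebraic part is a case of the Ehrenpreis–Malgrange–Palamodov duality between polynomial modules and solution spaces [21]. Appendix A.1 gives a direct proof.

**Lemma 2 (Locking modes).** A coupling that is not separable has a locking mode that is analytic on $\mathbb R^d$.

For the geometric part, we must exclude that a product of two eigenvectors satisfies the constraint by accident. For a bilinear map $\beta:\mathbb R^m\times\mathbb R^n\to Y$, define factors $L,R$ as in Section 2.2, with $\beta(a,v)$ in place of $J(av^\top)$.

**Lemma 3 (Generic eigenbases).** Suppose that no map $\beta(a,\cdot)$ has rank exactly one, or that no map $\beta(\cdot,v)$ has rank exactly one. Then for almost every $(U,V)$, the map $\tilde\beta(a,v)=\beta(Ua,Vv)$ is nonzero on every pair of eigenvectors of its two factors that have positive eigenvalues.

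The proof is in Appendix A.2. Some rank hypothesis is necessary: for a real-valued $\beta$ of rank at least two, the singular value decomposition gives such zeros in all coordinates.

A space of functions *realizes $k$-jets* if, at some point of $\Omega$, its members take every possible Taylor polynomial of degree $k$. The same is then true on an open set of points.

**Assumption 2 (Nondegenerate features).** The forward features of every layer realize $q$-jets. The forward features of each output layer realize $(q+1)$-jets. So do the backward features of every other layer, as functions with values in the output space of their network.

This is a finite list of rank conditions. The raw input $(1,x)$ realizes $q$-jets when $q\le1$.

**Proposition 3 (Lower bound by the hull).** Under Assumptions 1 and 2, for almost every choice of layer coordinates and all large $\gamma$,
$$
\gamma\|\widehat{\mathcal G}\Phi X\|\le C\|X\|_D\qquad\text{for all }X\in\mathbb R^p. \tag{4}
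$$

*Proof.* By the Cauchy–Schwarz inequality, it suffices to treat one element $B=av^\top$ of the SOAP basis. Suppose it belongs to a layer of network $k$. We may assume $G_{[k]}\neq0$. Put $\beta(a,v)=\mathcal G(\phi_a\psi_v)$.

*Step 1: if $\beta(a,\cdot)=0$ or $\beta(\cdot,v)=0$, then $\widehat{\mathcal G}(\phi_a\psi_v)=0$.* Leibniz's formula reads
$$
\mathcal G(\phi\psi)=\sum_\alpha\frac{\partial^\alpha\psi}{\alpha!}\,G^{(\alpha)}(\partial)\phi,\qquad G^{(\alpha)}=\partial_\xi^\alpha G .
$$
Suppose $\beta(a,\cdot)=0$. The forward features realize $q$-jets, so $G^{(\alpha)}(\partial)\phi_a=0$ on an open set for every $\alpha$. Now $G^{(\alpha)}(\partial)\phi_a$ equals $\alpha!\,G_\alpha\phi_a$ plus derivatives of terms $G_{\alpha'}\phi_a$ with $|\alpha'|>|\alpha|$. Downward induction gives $G_\alpha\phi_a=0$ for all $\alpha$. By analyticity, $Q_k\phi_a=0$ on $\Omega$, which proves the claim in this case.

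In an output layer, $\beta(\cdot,v)=0$ says that $g(\partial)\psi_v=0$ for every entry $g$ of $G_{[k]}$, and the claim follows. In any other layer, suppose $\psi_v\not\equiv0$. Then $\psi_v$ is nonzero on a dense set, so the products $\phi_a\psi_v$ realize $(q+1)$-jets at some point $x_0$ as $a$ varies. For a nonzero row $b$ of $G_{[k]}$, the functionals
$$
w\mapsto b(\partial)w(x_0),\qquad w\mapsto\partial_1b(\partial)w(x_0)
$$
are independent on these jets. Hence $\beta(\cdot,v)$ has rank at least two. In particular, $\beta(\cdot,v)=0$ forces $\psi_v=0$.

The last argument verifies the hypothesis of Lemma 3 outside the output layers. In an output layer, the same two functionals, formed from a nonzero entry of $G_{[k]}(\xi)a$, show that $\beta(a,\cdot)$ is zero or has rank at least two. From now on we work in coordinates where the conclusion of Lemma 3 holds in every layer.

*Step 2: soft and stiff eigenvectors.* We have $L=(T_0+\gamma T_1)^*(T_0+\gamma T_1)$, where $T_1a=(\beta(a,e_j))_j$ and $T_0$ is defined in the same way from $\mathcal A_0$. By Weyl's inequality for singular values, when $\gamma$ is large each eigenvalue of $L$ is either at most $\|T_0\|^2$ or at least $c\gamma^2$. Call the corresponding unit eigenvectors *soft* and *stiff*.

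A soft eigenvector satisfies $\gamma\|T_1a\|\le2\|T_0\|$, so it lies within $C/\gamma$ of $\ker T_1$. Every limit of stiff eigenvectors as $\gamma\to\infty$ is an eigenvector of $T_1^*T_1$ with positive eigenvalue. The same statements hold for $R$.

*Step 3: conclusion.* If $a$ and $v$ are both stiff, Lemma 3 and compactness give $\|\beta(a,v)\|\ge c$ for large $\gamma$. Then $\|JB\|\ge c\gamma$, while $\|\widehat{\mathcal G}\Phi B\|\le C$.

If $a$ or $v$ is soft, Steps 1 and 2 give $\|\widehat{\mathcal G}\Phi B\|\le C/\gamma$. When $JB=0$, Assumption 1 gives $\Phi B=0$ and there is nothing to prove. Otherwise both eigenvalues are positive, so $a$ is orthogonal to $\{a':\phi_{a'}=0\}$ and $v$ is orthogonal to $\{v':\psi_{v'}=0\}$. A product of nonzero analytic functions is nonzero. Compactness therefore gives $\|\phi_a\psi_v\|_{L^2}\ge c$, and Assumption 1 gives $\|JB\|\ge c$.

In both cases $\gamma\|\widehat{\mathcal G}\Phi B\|\le C\|JB\|=C\|B\|_D$. ∎

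**Theorem 2 (Locking).** Let Assumptions 1 and 2 hold, and let $\mathcal F$ contain a locking mode $u$. For almost every choice of layer coordinates,
$$
\kappa(\gamma)=\Theta(\gamma^2)\qquad\text{as }\gamma\to\infty .
$$
Moreover, start the linearized dynamics with the field error $e_0=u$, which one GN step on the output layers removes. For large $\gamma$, every sequence of admissible steps in the SOAP basis leaves $\|e_t\|_{L^2}\ge c$ for all $t\le c\gamma^2$.

*Proof.* The residual $r_0=\mathcal A_\gamma u=\mathcal A_0u$ does not depend on $\gamma$. By Lemma 1(a), $r_0=JX$ with $\|X\|_D^2\le\kappa(\gamma)\|r_0\|^2/p$. Assumption 1 forces $\Phi X=u$, so (4) gives $\kappa(\gamma)\ge c\gamma^2$. Conversely, the least-norm output direction $W$ representing any $w\in\mathcal F$ satisfies $\|W\|_D\le C\gamma|W|\le C\gamma\|\mathcal A_\gamma w\|$. Hence $\kappa(\gamma)\le C\gamma^2$.

For the dynamics, $e_{t+1}=e_t+\Phi X_t$, and Lemma 1(c) gives $\sum_t\|X_t\|_D^2\le\|r_0\|^2$. By (4) and the Cauchy–Schwarz inequality,
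$$
\|\widehat{\mathcal G}(e_t-u)\|\le C\sqrt t\,\|r_0\|/\gamma .
$$
Thus $\|\widehat{\mathcal G}e_t\|\ge\frac12\|\widehat{\mathcal G}u\|$ for $t\le c\gamma^2$. Finally, $e_t$ lies in the finite-dimensional range of $\Phi$, on which $\|\widehat{\mathcal G}e\|\le C\|e\|_{L^2}$. ∎

**Corollary 1 (Separability dichotomy).** Let Assumption 1 hold, and fix the division of the fields among networks. SOAP is coupling-robust for all networks, parameter values and layer coordinates if and only if the coupling is separable.

*Proof.* Theorem 1 gives one direction. For the other, take $u$ from Lemma 2. By Theorem 2, it suffices to build networks that satisfy Assumption 2 and have $u\in\mathcal F$.

Use one hidden tanh layer. Let the input map list the monomials of degree at most $\max(q,1)$ and the functions $\operatorname{artanh}(\tau u_i)$, for a small $\tau>0$. One neuron per field then produces $\tau u_i$, so $u\in\mathcal F$.

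The functions $\tanh(\omega\cdot x+b)$ span all scalar jets, as one sees by differentiating in $\omega$ at $\omega=0$. Likewise, the functions $o\tanh'(\omega\cdot x+b)$, with $o$ an output weight vector, span all vector jets. Adding finitely many such neurons gives Assumption 2. ∎

**Remark 2 (Momentum).** Suppose that $r$ in (1) is replaced by an average of past residuals, that $K_\eta\preceq CI$, and that the residuals stay bounded uniformly in $\gamma$. Then $\|X_t\|_D\le C$, and (4) still forces $\Omega(\gamma)$ steps.

### 4.4 The Nonlinear Training Iteration

We now remove both the linearization and the change of coordinates. Consider a single network
$$
\hat u(x;\theta)=o_0+\sum_{j=1}^m o_j\tanh(\omega_j\cdot x+b_j),\qquad o_j\in\mathbb R^N,
$$
and write $E=E_1$ and $Q=Q_1$. Both layers are trained in the standard coordinates. The iteration is $\theta_{t+1}=\theta_t+X_t$, where $r$, $J$ and the SOAP basis are evaluated at $\theta_t$.

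**Theorem 3 (Dichotomy for training).** Let Assumption 1 hold, let $G\ne0$ be homogeneous of degree $q$, and let $m>N(N-1)$. For almost every $\theta^*$ there is $\delta>0$, independent of $\gamma$, such that the following holds for the data $f=\mathcal A_\gamma\hat u(\cdot\,;\theta^*)$.

(i) Suppose $\ker G(\omega)=E$ for some $\omega\in\mathbb R^d$. Then for all $\gamma\ge1$ and all $|\theta_0-\theta^*|\le\delta$, SOAP satisfies
$$
\|r_t\|\le(1-c)^t\|r_0\| .
$$
In particular, it reaches $L^2$ error $\epsilon$ in $O(\log(2+\gamma/\epsilon))$ steps.

(ii) Suppose there is no such $\omega$. Then some neuron $j$ freezes. For large $\gamma$, if $|\theta_0-\theta^*|\le\delta$ and $\|r_0\|\le\delta$, every sequence of admissible steps in the SOAP bases satisfies
$$
|Q(o_j(t)-o_j(0))|\le C\sqrt t\,\|r_0\|/\gamma . \tag{5}
$$
There are starting points independent of $\gamma$, arbitrarily close to $\theta^*$, from which every such sequence needs $\Omega(\gamma^2)$ steps to halve $|\theta_t-\theta^*|$. From these points SOAP needs $\Theta(\gamma^2)$ steps.

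The proof is in Appendix A.3. Near $\theta^*$, the parameter error is equivalent to the $L^2$ error.

**Remark 3.** Separable couplings fall under (i): take any $\omega$ with $G(\omega)\ne0$. Divergence and curl fall under (ii) when $d\ge2$. A non-separable coupling can fall under (i) when a generic shallow network cannot represent its locking modes. The symmetric gradient, whose locking modes are the rigid motions with nonzero rotation, is an example.

**Corollary 2 (Preconditioner hierarchy).** In the setting of Theorem 3, for each coupling in Table 2 there is a starting point, independent of $\gamma$, from which halving $|\theta_t-\theta^*|$ takes the stated number of admissible steps.

**Table 2.** Iteration complexity as $\gamma\to\infty$. Diagonal preconditioners, and Shampoo's layer-wise step sizes, may change at every step.

| Preconditioner | Reaction, $\mathcal Gu=(u_1-u_2,\ u_2-u_1)$ | Elasticity, $\mathcal Gu=-\nabla\operatorname{div}u$, $d\geq 2$ |
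|---|---|---|
| Any diagonal | $\Omega(\gamma^2)$ | $\Omega(\gamma^2)$ |
| Shampoo, $(L\otimes R)^{-1/2}$ | $\Omega(\gamma)$ | $\Omega(\gamma^2)$ |
| SOAP | $O(1)$ | $\Theta(\gamma^2)$ |
| GN on the output layer | $1$ | $1$ |

The proof is in Appendix A.4.

## 5 Discussion

**What distinguishes SOAP.** Like Adam's settled kernel, $K$ is a sum of rank-one projectors, one for each active parameter. The trace argument that [1] applies to Adam therefore applies equally to SOAP. The two methods differ at the bottom of the spectrum. SOAP's eigenvectors align with the null spaces of the coupling's two partial traces, and its diagonal rescaling restores full-size steps there. Shampoo finds the same directions but, in the reaction example, takes steps that are too short by a factor of order at least $\gamma$. Theorem 2 also shows that SOAP cannot in general be identified with layer-wise GN, even up to constants independent of $\gamma$.

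**Architecture selection.** The space-charge coupling is separable for a single network and is not separable for segregated networks. The opposite holds for $\mathcal Gu=(u_1,\partial_1u_2)$, so neither architecture is always better.

The experiments of [1] follow the pattern of Table 1. With segregated networks and no loss balancing, SOAP's error grew by factors of $1.1$ and $1.5$ on the two separable benchmarks, and by $118$ on the space-charge benchmark. In the stiffest electro-osmotic problem, it succeeded only with a single network. This agreement is only suggestive, because those experiments weight the residuals differently and contain boundary layers.

**Removing locking.** One remedy changes the equation. In elasticity, adding the field $\chi$ and the residual $\chi-\operatorname{div}u$ turns the coupling into $\nabla\chi$, which is separable. This offers a reason, at the level of the optimizer, to use mixed formulations such as those of [17, 22]. Another remedy changes the optimizer. If all output weights are stored as one row vector, its factor $R$ is their full GN matrix. Then $K\succeq\Pi_\gamma$, so $\kappa(\gamma)\le p$ for every coupling.

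**Limitations.** We analyze SOAP with exact GN statistics. The lower bounds allow arbitrary second moments, but eigenbases estimated from running gradient averages are not covered. Apart from (2), (3) and Proposition 2, the constants depend on the network, and the results describe growth in $\gamma$ for a fixed network. Theorem 3 is local and assumes a realizable solution. The dichotomies concern constant-coefficient couplings with fixed loss weights.

## 6 Conclusion

For SOAP with exact GN statistics, coupling robustness on all networks is equivalent to an algebraic condition: the constraint imposed by the coupling must itself be a tensor product on each network. Thermal stress, convection, and reactions within one network satisfy this condition. Incompressibility does not, and there SOAP has the same $\Omega(\gamma^2)$ obstruction as a diagonal method. The condition can be checked from the symbol before training, and it indicates which fields should share a network and when an auxiliary field is needed.

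## Appendix A: Proofs

### A.1 Proof of Lemma 2

Let $\mathcal M\subset\mathbb C[\xi]^N$ be the module generated by the rows of $G$. Some row $\hat g$ of the symbol of $\widehat{\mathcal G}$ lies outside $\mathcal M$, since otherwise taking real parts would give separability. Choose a maximal ideal $\mathfrak m$ containing the annihilator of the class of $\hat g$ in $\mathcal Q=\mathbb C[\xi]^N/\mathcal M$. By the Nullstellensatz, $\mathfrak m$ is the ideal of a point $\zeta\in\mathbb C^d$.

Krull's intersection theorem [23, Theorem 10.17] states that each element of $\bigcap_n\mathfrak m^n\mathcal Q$ is annihilated by some element of $1+\mathfrak m$. Hence $\hat g\notin\mathcal M+\mathfrak m^n\mathbb C[\xi]^N$ for some $n$. Choose a linear functional $\ell$ that vanishes on this subspace and has $\ell(\hat g)=1$. It depends only on finitely many Taylor coefficients at $\zeta$, so it extends to entire functions of $\xi$.

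Define $u_i(x)=\ell(e^{x\cdot\xi}e_i)$. This is an exponential polynomial, and
$$
b(\partial)u(x)=\ell\big(e^{x\cdot\xi}b(\xi)\big)
$$
for every polynomial row $b$. The right side vanishes for $b\in\mathcal M$, because $e^{x\cdot\xi}$ may be replaced by a Taylor polynomial at $\zeta$. It equals $1$ for $b=\hat g$ and $x=0$. By analyticity, the real part of $u$ is a locking mode on $\Omega$. ∎

### A.2 Proof of Lemma 3

We may assume $\beta\neq0$. For symmetric matrices $\Sigma$ and $\Sigma'$, define
$$
a'^\top L_{\Sigma'}a=\sum_{i,j}\Sigma'_{ij}\langle\beta(a',e_i),\beta(a,e_j)\rangle,\qquad
v'^\top R_\Sigma v=\sum_{i,j}\Sigma_{ij}\langle\beta(e_i,v'),\beta(e_j,v)\rangle .
$$
With $\Sigma=UU^\top$ and $\Sigma'=VV^\top$, the factors of $\tilde\beta$ are $U^\top L_{\Sigma'}U$ and $V^\top R_\Sigma V$. If the conclusion fails at $(U,V)$, there are therefore unit vectors $a,v$ and numbers $\lambda,\mu>0$ such that
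$$
\beta(a,v)=0,\qquad \Psi:=\big(\Sigma L_{\Sigma'}a-\lambda a,\ \ \Sigma'R_\Sigma v-\mu v\big)=0. \tag{6}
$$

We claim that the derivative of $\Psi$ in $(\Sigma,\Sigma')$ is onto $\mathbb R^{m+n}$ at every solution of (6) with $\Sigma,\Sigma'$ positive definite. After changing coordinates and rescaling $a$ and $v$, we may take $\Sigma=I$, $\Sigma'=I$ and $|a|=|v|=1$. Put $T_a=\beta(a,\cdot)$ and $T_v=\beta(\cdot,v)$. Their squared Frobenius norms are $\lambda$ and $\mu$. One of them has rank at least two, so their operator norms satisfy
$$
\|T_a\|\,\|T_v\|<\sqrt{\lambda\mu}.
$$
Take the variations $\dot\Sigma=ya^\top+ay^\top$ and $\dot\Sigma'=zv^\top+vz^\top$. Because $\beta(a,v)=0$, we have $L_{\dot\Sigma'}a=T_v^*T_az$ and $R_{\dot\Sigma}v=T_a^*T_vy$. Hence
$$
\dot\Psi=\begin{pmatrix}\lambda(I+aa^\top)&T_v^*T_a\\ T_a^*T_v&\mu(I+vv^\top)\end{pmatrix}\begin{pmatrix}y\\ z\end{pmatrix}.
$$
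The strict inequality makes this matrix positive definite, which proves the claim.

The pairs of unit vectors with $\beta(a,v)=0$ form an algebraic set with empty interior in the product of the two spheres. This set is a finite union of manifolds of dimension at most $m+n-3$. Let $n_0$ be the dimension of the space of pairs $(\Sigma,\Sigma')$. Over each of these manifolds, the claim shows that the solutions of (6) form a manifold of dimension at most
$$
n_0+(m+n-3)+2-(m+n)=n_0-1 .
$$
Their projection to $(\Sigma,\Sigma')$ has measure zero. Its preimage under the submersion $(U,V)\mapsto(UU^\top,VV^\top)$ also has measure zero. ∎

### A.3 Proof of Theorem 3

We first record a descent lemma. Its second hypothesis is a form of the tangential cone condition [24].

**Lemma 4 (Local descent).** Let $r(\theta^*)=0$, let $\|\cdot\|_*$ be a norm, and let $b>0$. Suppose that whenever $\|\theta-\theta^*\|_*\le\rho$ and $\|X\|_*\le\rho$,
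$$
b\|X\|_*\le C\|J_\theta X\|,\qquad \|r(\theta+X)-r(\theta)-J_\theta X\|\le C\|X\|_*\|J_\theta X\| .
$$
There is $\delta>0$, depending only on $C$ and $\rho$, with the following property. If $\|\theta_0-\theta^*\|_*\le\delta$ and $\|r_0\|\le b\delta$, then admissible steps in any bases keep $\|\theta_t-\theta^*\|_*\le\rho$. Moreover, with $Z_t=\theta^*-\theta_t$ and $\varepsilon_t$ as in Lemma 1(c),
$$
\|r_{t+1}\|^2\le\|r_t\|^2-\tfrac12\varepsilon_t,\qquad \|r_t+J_{\theta_t}Z_t\|\le\tfrac12\|J_{\theta_t}Z_t\|. \tag{7}
$$

*Proof.* Rescale $r$ so that $b=1$, and shrink $\rho$ so that $C\rho\le\frac12$. Suppose that $\theta_t$ is in the ball and $\|r_t\|\le\delta$. Taking $X=Z_t$ gives the second inequality in (7), and hence $\|Z_t\|_*\le2C\|r_t\|$.

By Lemma 1(c), $\|X_t\|_*\le C\sqrt{\varepsilon_t}\le C\delta$. Thus $\theta_{t+1}$ is in the ball if $3C\delta\le\rho$. The Taylor remainder of the step has norm at most $C^2\varepsilon_t$, so
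$$
\|r_{t+1}\|^2\le\|r_t\|^2-(1-2C^2\delta-C^4\delta^2)\,\varepsilon_t .
$$
A small $\delta\le\rho$ closes the induction. ∎

**Step 1: a uniform lower bound for $J$.** Write $\sigma=\tanh$ and $z_j=\omega_j\cdot x+b_j$. A direction $X$ consists of a hidden part $\dot W$, which changes $z_j$ by an affine function $\dot z_j$, and output parts $\dot o_j$. Put $y_0=\mathcal G\dot o_0$ and $y_j=G(\omega_j)\dot o_j$. Homogeneity gives
$$
\mathcal G\Phi X=y_0+\sum_{j=1}^m\Big[y_j\sigma^{(q)}(z_j)+\mathcal G\big(o_j\sigma'(z_j)\dot z_j\big)\Big]. \tag{8}
$$
For almost every $\theta^*$, the $\omega_j$ are nonzero, the vectors $(\omega_j,b_j)$ are pairwise independent, and $G(\omega_j)o_j\neq0$. We claim that the right side of (8) is then injective as a linear function of arbitrary $(\dot W,y_0,\dots,y_m)$. We inspect poles, as in [25].

The right side is meromorphic on $\mathbb C^d$. The poles of neuron $j$ lie on the hyperplanes $z_j\in i\pi(\mathbb Z+\frac12)$, and no two neurons share a hyperplane. On these hyperplanes, the only term with a pole of order $q+2$ is $G(\omega_j)o_j\,\sigma^{(q+1)}(z_j)\,\dot z_j$. If (8) vanishes, then $\dot z_j$ vanishes on two parallel hyperplanes, so $\dot z_j=0$. The remaining poles give $y_j=0$, and then $y_0=0$.

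The same argument, with the identity in place of $\mathcal G$, shows that $\Phi$ is injective. Both injectivity bounds are uniform near $\theta^*$. Assumption 1 then gives $|X|\le C\|JX\|$, and hence $\gamma\|\mathcal G\Phi X\|\le\|JX\|+C|X|\le C\|JX\|$. In a fixed ball about $\theta^*$ we therefore have
$$
|X|+\gamma|\dot W|+\gamma\sum_{j=0}^m|y_j|\le C\|J_\theta X\|. \tag{9}
$$
The network is linear in its output weights. The Taylor remainder of $r$ is thus at most $C\gamma|\dot W||X|$, which is at most $C|X|\|J_\theta X\|$ by (9). So Lemma 4 applies with the Euclidean norm and $b=1$.

**Step 2: proof of (i).** The condition $\ker G(\omega)=E$ says that $G(\omega)$ is injective on $E^\perp$. Since it holds for one $\omega$, it holds for almost every $\omega$, and we may assume it for every $\omega_j^*$.

Let $\mathcal N$ be the space of output directions with $\mathcal G\dot o_0=0$ and $\dot o_j\in E$ for $j\ge1$. Both $\mathcal G\Phi$ and $\widehat{\mathcal G}\Phi$ vanish on $\mathcal N$ at every $\theta$. Decompose $X=X'+X''$ with $X'\perp\mathcal N$ and $X''\in\mathcal N$, and define
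$$
\|X\|_*=|X'|+|X''|/\gamma .
$$
At $\theta^*$, (9) gives $\gamma\|X\|_*\le C\|JX\|$.

Decompose $\theta=\theta'+\theta''$ in the same way. The part of the network with output weights $\theta''$ is linear in $\theta''$ and is annihilated by $\mathcal G$. Consequently $r/\gamma$, as a function of $(\theta',\theta''/\gamma)$, has first and second derivatives bounded uniformly in $\gamma$ on bounded sets. The bound $\gamma\|X\|_*\le C\|JX\|$ therefore persists on a $\|\cdot\|_*$-ball of fixed radius. On this ball the Taylor remainder is at most $C\gamma\|X\|_*^2\le C\|X\|_*\|JX\|$. So Lemma 4 applies with this norm and $b=\gamma$. Its initial conditions hold on a Euclidean ball of fixed radius, because $\|X\|_*\le2|X|$ and $\|r_0\|\le C\gamma|\theta_0-\theta^*|$.

On the $\|\cdot\|_*$-ball, the hidden layer has $D_\nu\le C\gamma^2$. Together with Proposition 1 for the output layer, this gives
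$$
\|X\|_D\le C\gamma\|X\|_*\le C\|JX\| .
$$
By (7) and Lemma 1(a),
$$
\tfrac12\|JZ_t\|^2\le|\langle JZ_t,r_t\rangle|\le\|Z_t\|_D\langle r_t,Kr_t\rangle^{1/2},\qquad \|r_t\|\le\tfrac32\|JZ_t\|. \tag{10}
$$
Hence $\varepsilon_t=\langle r_t,Kr_t\rangle/p\ge c\|r_t\|^2$, and (7) gives linear convergence. Assumption 1 converts this into the bound on the $L^2$ error.

**Step 3: choice of the neuron in (ii).** Here $q\ge1$ and $N\ge2$, since otherwise (i) applies. If a subspace strictly contains $E$, then intersecting it with $\ker G(\omega)$ lowers its dimension for almost every $\omega$. So, for almost every $\theta^*$, any $N$ of the spaces $\ker G(\omega_j)$ intersect exactly in $E$.

In the output layer, $\gamma^{-2}L$ converges locally uniformly in $\theta$ to
$$
\Lambda=\sum_{j=1}^m\alpha_jA_j,\qquad A_j=G(\omega_j)^\top G(\omega_j),\qquad \alpha_j=\|\sigma^{(q)}(z_j)\|_{L^2}^2,
$$
and $\ker\Lambda=E$. Fix the $\omega_j$. The number of distinct eigenvalues of $\sum_j\alpha_jA_j$ is maximal outside a proper algebraic set of $\alpha\in\mathbb R^m$. Each $\alpha_j$ is a nonconstant analytic function of $b_j$, because it is positive and tends to $0$ as $b_j\to\infty$. The number is therefore maximal at almost every $\theta^*$.

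At such a point, the compression of $A_j$ to any eigenspace of $\Lambda$ is a multiple of the identity. Otherwise a small change of $\alpha_j$ would split that eigenvalue. Each eigenspace thus either lies in $\ker G(\omega_j)$ or meets it only at $0$.

There are at most $N$ eigenspaces with positive eigenvalue, and each lies in at most $N-1$ of the kernels. Since $m>N(N-1)$, there is an index $j$ such that $G(\omega_j^*)a\ne0$ for every eigenvector $a$ of $\Lambda(\theta^*)$ with positive eigenvalue.

Apply the soft and stiff classification from the proof of Proposition 3, which is uniform near $\theta^*$. By compactness, for $\theta$ in a small ball and large $\gamma$, every unit eigenvector $a$ of the output layer's $L$ satisfies
$$
|Qa|\le C/\gamma\qquad\text{or}\qquad|G(\omega_j)a|\ge c. \tag{11}
$$

**Step 4: proof of (ii).** Apply the Euclidean form of Lemma 4 inside this ball, and put $\ell(X)=Q\dot o_j$. We show that $|\ell(B)|\le C\|JB\|/\gamma$ for every element $B$ of the SOAP basis.

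In the hidden layer, $\ell(B)=0$. For $B=av^\top$ in the output layer, $\ell(B)=(v\cdot e_j)Qa$. In the first case of (11), the bound follows because (9) gives $\|JB\|\ge c$. In the second case, (9) gives
$$
|\ell(B)|\le|v\cdot e_j|\le C|y_j|\le C\|JB\|/\gamma .
$$
Hence $|\ell(X_t)|\le C\|X_t\|_D/\gamma\le C\sqrt{\varepsilon_t}/\gamma$. By (7), $\sum_t\varepsilon_t\le2\|r_0\|^2$, and the Cauchy–Schwarz inequality gives (5).

By hypothesis there is a unit vector $n\in\ker G(\omega_j^*)\cap E^\perp$. Obtain $\theta_0$ from $\theta^*$ by adding $\tau n$ to $o_j^*$, with $\tau>0$ small. Then $r_0=\tau\mathcal A_0(n\sigma(z_j))$ has norm at most $C\tau$. By (5),
$$
|\theta_t-\theta^*|\ge\tau\big(1-C\sqrt t/\gamma\big),
$$
which is the lower bound.

For the upper bound, (9) gives $\|X\|_D\le C\gamma|X|\le C\gamma\|JX\|$. Then (10) and (7) show that SOAP satisfies $\|r_t\|\le(1-c/\gamma^2)^t\|r_0\|$. Finally, (7) and (9) give $|\theta_t-\theta^*|\le C\|r_t\|$. ∎

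### A.4 Proof of Corollary 2

For elasticity, use the starting point of Step 4. For the reaction, take $j=1$ and add $\tau n$ to $o_1^*$, with $n=(1,1)/\sqrt2$. In both cases $\|r_0\|\le C\tau$, and one GN step on the output layer reaches $\theta^*$. Theorem 3 gives the SOAP row. It also gives Shampoo's entry for elasticity, because Shampoo is diagonal in the SOAP basis.

For the remaining entries, let $\bar\eta$ bound $\eta_\nu$, at all steps, over the basis elements that move $o_j$. By (1), one step moves $o_j$ by at most $\sqrt{\bar\eta\,\varepsilon_t}$. By (7),
$$
|o_j(t)-o_j(0)|\le C\tau\sqrt{\bar\eta\,t},
$$
so halving the error takes $\Omega(1/\bar\eta)$ steps.

*Diagonal preconditioners.* For almost every $\theta^*$, no column of $G(\omega_j^*)$ vanishes. By (9), every coordinate direction of $o_j$ has $D_\nu\ge c\gamma^2$ near $\theta^*$. Since $\eta_\nu D_\nu\le1$, we may take $\bar\eta=C/\gamma^2$.

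*Shampoo on the reaction.* In the output layer, $\eta_{ik}=\eta/\sqrt{\lambda_i\mu_k}$ for a step size $\eta$. We have $\sum_{i,k}D_{ik}=\operatorname{tr}L=\operatorname{tr}R$, and this number bounds every $\sqrt{\lambda_i\mu_k}$. Summing the inequalities $\eta_{ik}D_{ik}\le1$ therefore gives $\eta\le p$. By (9), $\lambda_i\ge c$ and $\mu_k\ge\|J(e_1v_k^\top)\|^2\ge c\gamma^2$. So we may take $\bar\eta=C/\gamma$. ∎
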